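# Shape Regularization, Confidence Regions and Local Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies, Kovac and Meise showed that the simplest functions in a multiresolution confidence region recover the local extremes and points of inflection of a regression function, and converge at locally adaptive rates in between. We derive these results from one inequality: the $r$th derivatives of any two functions in the region have nearly the same local averages. Three such averages locate an extreme, and two bound the error at a point. Monotonicity and convexity are the cases $r=0$ and $r=1$ of one argument, which works for every $r$. Three of the original bounds cannot hold exactly as printed, and we prove corrected forms of them.

## 1. Introduction

In non-parametric regression on the unit interval one looks for a simple function which accounts for the data. We work with the model
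$$Y(t_i)=f(t_i)+\sigma Z(t_i),\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$
where the $Z(t_i)$ are independent standard normal variables. Davies, Kovac and Meise (2009), below DKM, choose a simplest member of a confidence region $\mathcal A_n$. We write D(24) for display (24) in the arXiv version of their paper, and similarly for other displays.

DKM present their theory as a series of bounds. We take their main theorem to be the content of their Section 3: a member of $\mathcal A_n$ with fewest local extremes, or fewest points of inflection, has the right number of them, has them near the right places, and adapts to the smoothness of $f$ between them. We also prove their rates for smoothness regularization.

The original arguments are elementary, but there are several of them. Peaks are located by expanding sums of values of $f$ and optimizing their lengths. Points of inflection need a second set of inequalities, and their rate of localization is stated by analogy. Monotone and convex pieces are again treated separately. Here inequality (5) removes the distinction between monotonicity and convexity. No sums are expanded, and a peak is located from the values of a single function at three points.

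We recover the bounds of DKM with the same or smaller constants, apart from three necessary corrections, none of which affects a rate.

- In the bounds D(23), D(27) and D(28) on the overshoot at an extreme, the additive constant must be replaced by a term which grows with $n$.
- D(32) needs a factor $1+o(1)$.
- The constant $4\sqrt3$ in D(41) is too small. The best possible constant is $4.413\ldots\times\sqrt3$.

Section 2 introduces $\mathcal A_n$ and proves the basic inequality. Section 3 states and proves the theorem. Sections 4 and 5 treat smoothness regularization and confidence bands. The appendix contains the standard coverage estimate and justifies the three corrections.

## 2. The confidence region $\mathcal A_n$

### 2.1. Confidence regions and shape

The region is due to Davies and Kovac (2001). Functions with a piecewise monotone derivative of a given order were studied, for least squares, by Mammen (1991). Bounding a monotone function by its averages to the left and right is the method of Dümbgen (2003) and of DKM, and for $r=0$ Section 3.3 is their argument. The gain of a factor two in the noise term at a fixed point also appears in Dümbgen (2003). Multiscale tests detect features from averages of a derivative against non-negative kernels (Dümbgen and Spokoiny, 2001; Schmidt-Hieber, Munk and Dümbgen, 2013), and the latter paper localizes modes and points of inflection of a density in this way. DKM use differences of adjacent sums in the convex case. Our contribution is to read such differences as exact averages of a derivative, using the classical B-spline formula (de Boor, 1978), and to base the whole proof on this.

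### 2.2. Definition of $\mathcal A_n$

A *block* $I$ is a set of consecutive design points. We write $\bar g(I)$ for the mean of $g$ over $I$, and put
$$Z(I)=|I|^{-1/2}\sum_{t_i\in I}Z(t_i),\qquad \varepsilon=\sigma\sqrt{\log n/n}.$$
As in the theoretical part of DKM, $\sigma$ is known and
$$\mathcal A_n=\Big\{g:\ |\bar Y(I)-\bar g(I)|\le\sigma\sqrt{3\log n/|I|}\ \text{ for all blocks }I\Big\}.$$
Let $E_n$ be the event $f\in\mathcal A_n$. It is well known that
$$P(E_n)=P\Big(\max_I|Z(I)|\le\sqrt{3\log n}\Big)\to1,\tag{2}$$
and a short proof is given in Section 6.1.

If $g\in\mathcal A_n$ and $|I|=nh$, the triangle inequality gives
$$|\bar g(I)-\bar f(I)|\le\gamma\,\varepsilon\,h^{-1/2}\tag{3}$$
for any $\gamma\ge\sqrt3+|Z(I)|/\sqrt{\log n}$. On $E_n$ we may take $\gamma=2\sqrt3$ for all blocks at once, and this is our default value. For a bounded number of non-random blocks we may take $\gamma=\sqrt3+o(1)$, with probability tending to one.

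### 2.3. Local averages of derivatives

Fix an integer $r\ge0$. For $r\ge1$ we require of a derivative $g^{(r)}$ only that it be bounded and that $g^{(r-1)}$ be its indefinite integral. This covers ordinary piecewise monotone derivatives, and also the slopes of linear splines.

Let $h$ be a positive multiple of $1/n$ and put $w=(r+1)h$. A *window* is an interval $W=[a,a+w]\subset[0,1]$. Choose a block $I$ of $nh$ points in $[a,a+h]$. Let $T$ be uniform on $I$ and $U_1,\dots,U_r$ uniform on $[0,1]$, all independent. Then
$$S=T+h(U_1+\dots+U_r)$$
is a random point of $W$, and we define the local average $\langle\varphi\rangle_W=E\varphi(S)$. The expectation is over $S$ only.

Applying $g(x+h)-g(x)=h\,Eg'(x+hU_1)$ a total of $r$ times, and averaging over $x\in I$, gives
$$\langle g^{(r)}\rangle_W=h^{-r}\sum_{j=0}^r(-1)^{r-j}\binom rj\,\bar g(I+jh).\tag{4}$$
The right-hand side involves only block means. Hence by (3), for every $g\in\mathcal A_n$,
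$$\big|\langle g^{(r)}\rangle_W-\langle f^{(r)}\rangle_W\big|\le\delta(h):=2^r\gamma\,\varepsilon\,h^{-r-1/2}.\tag{5}$$

For the constants we need one more observation. We can realize $T$ as $\min I+\lfloor nhU_0\rfloor/n$ with a further uniform variable $U_0$. Thus $S$ is within $1/n$ of $a+hV$, where $V=U_0+\dots+U_r$ is symmetric about $(r+1)/2$.

## 3. Shape regularization and local adaptivity

### 3.1. Generalities

A function $\varphi$ has $N$ *local extremes* if $N$ is the least number for which there are points $0=s_0<s_1<\dots<s_{N+1}=1$ with $\varphi$ monotone on each $[s_j,s_{j+1}]$. Their positions are $s_1,\dots,s_N$. An extreme plateau counts once, and any of its points may serve as its position.

Let $f_n^*$ be any member of $\mathcal A_n$ whose $r$th derivative has the fewest local extremes, and write
$$\psi=f^{(r)},\qquad\varphi=f_n^{*(r)},\qquad p=r+\tfrac12 .$$
For $r=0$ we are minimizing the number of local extremes, and for $r=1$ the number of points of inflection.

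**Theorem.** *Suppose that $\psi$ is continuous and has $\kappa\ge0$ local extremes, all strict, at $\tau_1<\dots<\tau_\kappa$. With probability tending to one the following hold for all choices of $f_n^*$.*

*(a) The function $\varphi$ has exactly $\kappa$ local extremes $s_1<\dots<s_\kappa$. Each $s_j$ is of the same type as $\tau_j$, and $|s_j-\tau_j|=o(1)$. If $\tau_j$ is a maximum near which $\psi$ is twice continuously differentiable, and $\psi''(\tau_j)\ne0$, then*
$$|s_j-\tau_j|\le C\varepsilon^{2/(2r+5)},\qquad \varphi(s_j)\ge\psi(\tau_j)-C\varepsilon^{4/(2r+5)},\tag{6}$$
*where $C$ depends only on $f$ and $r$. At a minimum the same holds for $-\varphi$ and $-\psi$.*

*(b) Let $t\in(0,1)$ differ from all the $\tau_j$. If $|\psi(s)-\psi(t)|\le L|s-t|^\beta$ for $s$ near $t$, with $L>0$ and $0<\beta\le1$, then*
$$|\varphi(t)-\psi(t)|\le(c+o(1))\,L^{p/(\beta+p)}(\varepsilon/\beta)^{\beta/(\beta+p)},\tag{7}$$
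*where*
$$c=(1+\beta/p)\,(EV^\beta)^{p/(\beta+p)}\,(2^rp\gamma)^{\beta/(\beta+p)}.$$
*If $\psi$ is constant on $[t-d,t+d]$, then*
$$|\varphi(t)-\psi(t)|\le(1+o(1))\,2^r\gamma\,\varepsilon\,\big((r+1)/d\big)^{p}.\tag{8}$$

*For a fixed $t$ one may take $\gamma=\sqrt3$. With $\gamma=2\sqrt3$ the bounds are uniform over compact sets of such $t$ on which the hypotheses hold uniformly.*

### 3.2. Local extreme values

We prove (a), working on $E_n$. Since $f$ is then a competitor in the minimization, $\varphi$ has at most $\kappa$ local extremes. It is therefore enough to find one of the right type near each $\tau_j$.

Let $\tau=\tau_j$ be a maximum, say. Take $\ell\ge w$ so small that the intervals $[\tau_i-2\ell,\tau_i+2\ell]$ are disjoint and lie in $[0,1]$. Consider the windows
$$W_-=[\tau-\ell-w,\tau-\ell],\qquad W_0=[\tau,\tau+w],\qquad W_+=[\tau+\ell,\tau+\ell+w].$$
As $\psi$ is monotone on either side of $\tau$, (5) gives
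$$\langle\varphi\rangle_{W_0}\ge\psi(\tau+w)-\delta(h),\qquad\langle\varphi\rangle_{W_\pm}\le\psi(\tau\pm\ell)+\delta(h).$$
Suppose that for both signs
$$\psi(\tau+w)-\psi(\tau\pm\ell)>2\delta(h).\tag{9}$$
Then there are $x\in W_-$, $y\in W_0$ and $z\in W_+$ with
$$\varphi(y)\ge\psi(\tau+w)-\delta(h)>\max\{\varphi(x),\varphi(z)\}.$$
The piecewise monotone function $\varphi$ attains its maximum over $[x,z]$ at an endpoint or at one of its local extremes, and the endpoints are excluded. So it has a local maximum $s$ with
$$|s-\tau|\le2\ell,\qquad\varphi(s)\ge\psi(\tau+w)-\delta(h).\tag{10}$$

Take $h=\varepsilon^{2/(2r+5)}$, rounded up to a multiple of $1/n$, so that $\delta(h)\le2^r\gamma h^2$. Both $w$ and $\delta(h)$ tend to zero, so (9) holds eventually for every small fixed $\ell$. This gives the number, the types and the consistency of the extremes.

If $\psi''(\tau)\neq0$, there are $0<c_1\le c_2$ with $c_1u^2\le\psi(\tau)-\psi(\tau+u)\le c_2u^2$ for small $|u|$. The left-hand side of (9) is then at least $c_1\ell^2-c_2w^2$. So (9) holds with $\ell=Bh$ as soon as $c_1B^2>c_2(r+1)^2+2^{r+1}\gamma$, and (10) becomes (6). This proves (a).

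### 3.3. Between the local extremes

We prove (b). By (a), $\varphi$ is eventually monotone on any fixed closed interval containing no $\tau_j$. Suppose it is non-decreasing on $W_-=[t-w,t]$ and $W_+=[t,t+w]$; in the other case exchange the two windows. Then (5) gives
$$\langle\psi\rangle_{W_-}-\delta(h)\le\langle\varphi\rangle_{W_-}\le\varphi(t)\le\langle\varphi\rangle_{W_+}\le\langle\psi\rangle_{W_+}+\delta(h).\tag{11}$$

If $\psi$ is constant on $[t-d,t+d]$, take $h=d/(r+1)$, rounded down. This is (8).

Under the Hölder condition both averages of $\psi$ are within $L(h^\beta EV^\beta+n^{-\beta})$ of $\psi(t)$. Hence
$$|\varphi(t)-\psi(t)|\le Lh^\beta EV^\beta+2^r\gamma\varepsilon h^{-p}+Ln^{-\beta}.$$
The choice $h^{\beta+p}=2^rp\gamma\varepsilon/(\beta L\,EV^\beta)$ gives (7). Indeed $h\to0$ and $nh\to\infty$, so the last term and the rounding of $h$ cost a factor $1+o(1)$, which does not depend on $t$.

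For a fixed $t$, (11) uses only $2(r+1)$ non-random blocks, so $\gamma=\sqrt3+o(1)$ is allowed. This completes the proof of the theorem. ∎

The rest of this section reads off the statements of DKM.

### 3.4. Monotonicity

Let $r=0$. Then (6) gives the rates $(\log n/n)^{1/5}$ and $(\log n/n)^{2/5}$ of D(21), D(22) and D(24)–D(26).

Here $EV^\beta=1/(\beta+1)$, and with $\gamma=2\sqrt3$ the constant in (7) is
$$c=(2\beta+1)\,3^{\beta/(2\beta+1)}(\beta+1)^{-1/(2\beta+1)}.$$
This is the constant of D(33). At a fixed $t$ the choice $\gamma=\sqrt3$ makes it strictly smaller, which absorbs the $o(1)$. If $f'(t)\ne0$, take $\beta=1$ and $L$ slightly larger than $|f'(t)|$. This gives D(31) with $3.44$ in place of $3^{4/3}\approx4.33$. Finally, (8) with $\gamma=\sqrt3$ is D(32) with the factor $1+o(1)$.

If a local maximum $s_j$ is a design point, the block $\{s_j\}$ gives
$$f_n^*(s_j)\le f(\tau_j)+\sigma\big(\sqrt{3\log n}+Z(s_j)\big)\le f(\tau_j)+2\sigma\sqrt{3\log n},\tag{12}$$
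and similarly at a minimum. Off the design points $\mathcal A_n$ does not restrict the height of a peak. In D(23), D(27) and D(28) the term $Z(s_j)$ is replaced by a constant. But $s_j$ depends on the data, and Section 6.2 shows that no constant will do.

### 3.5. Convexity and concavity

Let $r=1$. Then (6) gives the rates $(\log n/n)^{1/7}$ and $(\log n/n)^{2/7}$ of D(35)–D(37).

Now $EV^\beta\le(EV)^\beta=1$, so with $\gamma=2\sqrt3$ the constant in (7) satisfies
$$c\le(1+2\beta/3)(6\sqrt3)^{2\beta/(2\beta+3)}<4.26 .$$
This gives D(40), where the constant is $4.36$. The two summands are also smaller than the corresponding summands in the Hölder bound which ends Section 3.5 of DKM, where the numerical constant is $8.78$. At a fixed $t$, (8) gives the rate of D(41) with constant $4\sqrt6+o(1)$. Section 6.3 finds the best constant.

For the values of $e=f_n^*-f$, apply (3) to a block in $[t-h/2,t+h/2]$:
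$$|e(t)|\le2\sqrt3\,\varepsilon h^{-1/2}+\frac h2\sup_{|s-t|\le h/2}|e'(s)|.\tag{13}$$
The supremum is bounded by the uniform version of (b). The following therefore hold on $E_n$ for large $n$, with $h$ rounded as before.

- If $f''$ is continuous near $t$ and $L=|f''(t)|>0$, take $h=(\varepsilon/L)^{2/5}$. As $2\sqrt3+4.26/2<5.6$, we get $|e(t)|\le5.6\,L^{1/5}\varepsilon^{4/5}$. This is D(42), where the constant is $11.58$.
- If $f$ is linear on $[t-d,t+d]$, take $h=d/2$ and use (8) with $3d/4$ in place of $d$. As $2\sqrt6\,(1+(4/3)^{3/2})<12.5$, we get $|e(t)|\le12.5\,\varepsilon d^{-1/2}$. This is D(43), where the constant is $14$.
- If $f'$ is Hölder continuous with exponent $\beta$, take $h=\varepsilon^{2/(2\beta+3)}$. This gives the rate $(\log n/n)^{(\beta+1)/(2\beta+3)}$.

### 3.6. Finite samples

Each half of (11) holds on $E_n$ for every $n$, provided $\varphi$ is non-decreasing on the window concerned. If $t$ is a design point, choose the block $I$ as near to $t$ as possible. Then $E|S-t|\le w/2$, so
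$$|\langle\psi\rangle_{W_\pm}-\psi(t)|\le\frac w2\,\sup_{W_\pm}|\psi'| .$$
With $h=k/n$, (11) now yields D(30) for $r=0$, and D(38) and D(39) for $r=1$.

The detection criteria follow by keeping the noise in (4). For every $g\in\mathcal A_n$,
$$|\langle g^{(r)}\rangle_W-\langle\psi\rangle_W-\xi_W|\le2^r\sqrt3\,\varepsilon h^{-p},$$
where $\xi_W$ does not depend on $g$ and is centred normal with variance $\binom{2r}r\sigma^2/(nh^{2r+1})$. For three given windows, of any lengths, three one-sided bounds at $2.72$ standard deviations hold together with probability at least $0.99$. Comparing the three averages as in Section 3.2 gives D(17) for $r=0$ and D(34) for $r=1$.

## 4. Regularization by smoothness

Here a bound on second differences takes the place of monotonicity. General interpolation inequalities of this kind are given by Grasmair, Li and Munk (2018).

Suppose that $0<L=\sup|f''|<\infty$, and put $u=(\varepsilon/L)^{2/5}$. Let $\tilde f_n$ minimize
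$$\max_i\,n^2|g(t_{i+1})-2g(t_i)+g(t_{i-1})|$$
over $g\in\mathcal A_n$. On $E_n$ the minimum is at most $L$. So the slope of the linear interpolant $e$ of $\tilde f_n-f$ changes by at most $2L/n$ at each design point. Let $t$ be a design point and let $n$ be large.

For multiples $x$ of $1/n$ we have $|e(t+x)+e(t-x)-2e(t)|\le2Lx^2$. Averaging over $|x|\le u/2$ and using (3) gives
$$|\tilde f_n(t)-f(t)|\le\big(\tfrac14+2\sqrt3+o(1)\big)Lu^2\le3.72\,L^{1/5}\varepsilon^{4/5}\tag{14}$$
for $t\in[0.58u,1-0.58u]$.

Next use (5) with $r=1$, $W=[t-h,t+h]$ and $h=2u$, rounded down. Since $E|V-1|=1/3$, the left slope of $e$ at $t$ is within $2Lh/3+4L/n$ of $\langle e'\rangle_W$. Writing $\tilde f_n'(t)=n(\tilde f_n(t)-\tilde f_n(t-1/n))$, we obtain
$$|\tilde f_n'(t)-f'(t)|\le\big(\tfrac43+\sqrt6+o(1)\big)Lu\le3.79\,L^{3/5}\varepsilon^{2/5}\tag{15}$$
for $t\in[2.15u,1-2.15u]$. These are D(49) and D(50) on the same intervals. The constants there are $3.742$ and $4.251$.

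## 5. Confidence bands

Section 3.3 uses nothing about $f_n^*$ except that it lies in $\mathcal A_n$ and that its $r$th derivative is monotone near $t$. For monotone $f$ its bounds therefore hold for all monotone members of $\mathcal A_n$ at once. For convex $f$ the bounds derived from (13) hold for all convex members, using right derivatives. The bands D(57)–D(58) and D(64)–D(65) are the envelopes of these families, so at interior points their widths are at most twice the corresponding bounds.

## 6. Appendix

Only Section 6.1 is used in the proof of the theorem. We write $q=\sqrt{3\log n}$.

### 6.1. Proof of (2)

Let $X_k$ be the sum of $k$ consecutive noise terms, starting from a given design point. Doob's inequality for the exponential martingale gives
$$P\Big(\max_{k\le N}|X_k|>y\Big)\le2\exp\big(-y^2/(2N)\big).$$
Apply this to each range $(5/4)^{j-1}\le k\le(5/4)^j$, with $N=(5/4)^j$ and $y=x(5/4)^{(j-1)/2}$. Summing over $j$,
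$$P\Big(\max_{k}|X_k|/\sqrt k>x\Big)\le2\lceil\log_{5/4}n\rceil\exp(-2x^2/5).\tag{16}$$
Now take $x^2=2.9\log n$ and sum over the $n$ starting points. This shows that
$$P\Big(\max_I|Z(I)|\le\sqrt{2.9\log n}\Big)\to1,\tag{17}$$
which implies (2).

### 6.2. The height of a peak

Let $r=0$, and let $f$ be twice continuously differentiable with a single local extreme, a maximum at $\tau$ with $f''(\tau)<0$. Fix $b>0$ and an integer $M$. Among the $M$ design points nearest to $\tau$, let $t^*$ have the largest noise. Put
$$g(t^*)=f(\tau)+\sigma(q+b),\qquad g=\min\{f,f(t^*)\}\ \text{ elsewhere}.$$
Then $g$ has one local extreme, and $|g-f|=O(n^{-2})$ away from $t^*$. We check the constraints defining $\mathcal A_n$.

- Blocks which avoid $t^*$ satisfy them with probability tending to one, by (17).
- For blocks of two or more points containing $t^*$, split the block at $t^*$ and apply (16) with $x=(\log n)^{1/4}$. With probability tending to one all of them have $|Z(I)|=o(q)$. Their normalized residual sums are then at most $\sigma(q/\sqrt2+o(q))$.
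- The block $\{t^*\}$ satisfies its constraint if $b+1\le Z(t^*)\le q$. The probability of this tends to $1-\Phi(b+1)^M$, where $\Phi$ is the standard normal distribution function.

Since $M$ is arbitrary, with probability tending to one some minimizer has a peak of height $f(\tau)+\sigma(q+b)$ at a design point. So $Z(s_j)$ in (12) cannot be replaced by any constant.

### 6.3. The constants in D(32) and D(41)

#### 6.3.1. Functions near the boundary of $\mathcal A_n$

Let $f=0$. Let $v$ be piecewise Lipschitz with
$$\Big|\int_Jv\Big|\le\sqrt{\operatorname{length}(J)}\quad\text{for all intervals }J.\tag{18}$$
We claim that $g=\sigma(q-C)v/\sqrt n$ lies in $\mathcal A_n$ with probability as close to one as we wish, if first $C$ and then $n$ is large.

For $|I|\le\eta n$ the normalized sum of $g/\sigma$ is at most $q\sqrt\eta\,\sup|v|$ in absolute value. By (17) these constraints hold if $\eta$ is a small enough constant. For $|I|>\eta n$ it is at most $q-C+o(1)$, by (18). The maximum of $|Z(I)|$ over these longer blocks is bounded in probability, by Doob's inequality. This proves the claim.

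#### 6.3.2. The factor $1+o(1)$ in D(32)

Take $f=0$, $t=d=1/2$ and $v=\sqrt2\,\mathbf 1_{[1/2,1]}$, which satisfies (18). Choose $C>0$ so that $P(g\in\mathcal A_n)\ge1/2$ for large $n$. The monotone function $g+2C\sigma/\sqrt n$ exceeds the bound $\sqrt3\,\varepsilon d^{-1/2}$ of D(32) at $t$.

Shifting every noise term by $2C/\sqrt n$ changes the law of the noise by a likelihood ratio with second moment $\exp(4C^2)$. By the Cauchy–Schwarz inequality, the shifted function lies in $\mathcal A_n$ with probability at least $\exp(-4C^2)/4$. So without the factor $1+o(1)$, D(32) fails with probability bounded away from zero.

#### 6.3.3. The best constant in D(41)

Put
$$K=\big(\tfrac32(1+2^{-1/3})\big)^{3/2}=4.413\ldots,\qquad z=K^{-2/3},\qquad x=2^{-1/3}z .$$
Then $x+z=2/3$, $z^{-1/2}=Kz$ and $(2x)^{-1/2}=Kx$. In the setting of the theorem with $r=1$, let $f$ be linear on $[t-d,t+d]$. We show that, with probability tending to one,
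$$|f_n^{*\prime}(t)-f'(t)|\le(K+o(1))\sqrt3\,\varepsilon\,d^{-3/2},\tag{19}$$
and that $K$ cannot be reduced.

By symmetry we may suppose that $e=f_n^*-f$ is convex on $[t-d,t+d]$ and that $e(t+xd)\ge e(t-xd)$. Put $M=(e(t+xd)-e(t))/x$. Convexity gives $d\,|e'(t)|\le M$, and also
$$e(t+ud)\le e(t)+M|u|\quad(|u|\le x),\qquad e(t+ud)\ge e(t)+Mu\quad(1-z\le u\le1).$$
Subtract the means over these two ranges and use (3). Only three non-random blocks can occur, so
$$\big(\tfrac23-o(1)\big)M\le(\sqrt3+o(1))\,\varepsilon d^{-1/2}\big(z^{-1/2}+(2x)^{-1/2}\big).$$
The last bracket equals $2K/3$, which proves (19).

For sharpness consider $v_0(u)=K(|u|-3x/2)$ on $[-1,1]$. It is convex and even, so its integral over an interval of length $l$ is smallest when the interval is centred and largest when it is at an end.

- For a centred interval the integral is $-Kl(3x/2-l/4)\ge-\sqrt l$, with equality at $l=2x$.
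- For an end interval with $l\le1$ it is $Kl(3z-l)/2\le\sqrt l$, with equality at $l=z$.
- For an end interval with $1\le l\le2$ it is convex in $l$, and hence at most $K(1-3x)<1$.

So for $t=d=1/2$ the function $v(s)=d^{-1/2}v_0((s-t)/d)$ satisfies (18). Replace $|u|$ by $\sqrt{(u+\eta)^2+\eta^4}$ with $\eta$ small, and multiply by a factor slightly less than one. This gives a smooth convex function which satisfies (18) and whose slope at $t$ is arbitrarily close to $Kd^{-3/2}$. By Section 6.3.1, (19) fails for $f=0$ if $K$ is replaced by any smaller number, in particular by the value $4$ in D(41).
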